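# Statistics of extremes under induced censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** An amount, such as an insurance claim or the payout of an annuity, builds up during a lifetime that is randomly censored. The amount is then censored in a dependent way, and the usual censored-data estimators of its extreme value index can be inconsistent. We determine, up to constants, the minimax error for the tail, the extreme value index and the extreme quantiles of the amount. The result holds for every sample size and all continuous lifetime and censoring distributions, with arbitrary dependence between amount and lifetime. The optimal estimators use neither distribution, and the optimal rate changes form when half of the longest lifetimes are censored. We also prove asymptotic normality and treat life annuities.

## 1. Introduction

Let $X$ be a lifetime with distribution function (df) $F$, let $Y$ be an independent censoring time with df $G$, and write $Z=X\wedge Y$ and $\delta=1\{X\le Y\}$. Einmahl, Fils-Villetard and Guillou (2008) estimate the extreme value index of $F$ by applying a classical estimator to a sample of $Z$'s and dividing by an estimate of $p$, the limiting fraction of uncensored observations in the tail. They point to life annuities as a possible application.

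For an insurer, however, the risk lies in the amount paid. Let $V(t)$ be the amount paid up to time $t$, and let $V=V(X)$ be the total. One observes $n$ independent copies of

$$\big(Z,\ \delta,\ (V(t))_{0\le t\le Z}\big),\qquad Y\text{ independent of }(X,V(\cdot)),\tag{1}$$

and asks for the right tail of $V$. Open liability claims and lifetime medical costs have this structure too. The classical model is the special case $V(t)=t\wedge X$.

The theory of the classical model has been extended by Worms and Worms (2014), Beirlant *et al.* (2019), Bladt and Rodionov (2023) and Necir *et al.* (2026), among others. In insurance it is applied by treating $(V(Z),\delta)$ as an independently censored observation of $V$; see Beirlant *et al.* (2018) and Bladt and Henningsen (2026). Albrecher and Beirlant (2025) warn that this independence is doubtful, because large claims develop slowly. Stupfler (2019) studies the effect of dependence specified by a copula. We show in Section 4 that no estimator based on $(V(Z),\delta)$ alone is consistent throughout model (1), even when $F$ and $G$ are known.

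In biostatistics this effect is called induced informative censoring (Lin *et al.* (1997)). Zhao and Tsiatis (1997), Huang and Louis (1998) and Bang and Tsiatis (2000) correct for it on the time scale, and their work is the closest to ours. It concerns fixed levels or means, over a time horizon on which the weights stay bounded. A horizon cannot be imposed here, since it may remove exactly the largest amounts.

The aim of this paper is to find out how much the data (1) say about the tail of $V$. The answer is an explicit number $K(u)$, a harmonic mean of numbers at risk: in the least favourable case, the top fraction $u$ of the amounts is worth $K(u)$ complete observations. Under power-law censoring, $k$ observed extreme lifetimes give

$$K\asymp k\quad(p>\tfrac12),\qquad K\asymp k/\log k\quad(p=\tfrac12),\qquad K\asymp k^{2p}\quad(p<\tfrac12).$$

Thus, for $p>1/2$, the classical rate $\sqrt k$ survives arbitrary dependence. In the classical model the condition $p>1/2$ restricts Kaplan–Meier integrals (Bladt and Rodionov (2023)), but other estimators avoid it. In model (1) no estimator avoids it.

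Optimal rates for complete data are due to Hall and Welsh (1984) and Drees (1998). Slow rates caused by large weights are known for the Kaplan–Meier estimator on the whole line (Chen and Lo (1997)) and for inverse weighted means (Khan and Tamer (2010)). We know of no earlier upper or lower bound for extremes in model (1).

Section 2 contains the estimators, the results and their proofs. Examples are given in Section 3, and annuities are treated in Section 4.

## 2. Estimators and main results

Throughout, $F$ and $G$ are continuous and vanish at $0$. The lifetime is finite, whereas $Y=\infty$ is allowed. Write $\bar F=1-F$, $\bar G=1-G$ and $\bar H=\bar F\bar G$, and let $\tau_F,\tau_G$ be the right endpoints. The paths $V(\cdot)$ are finite, nonnegative, nondecreasing, right-continuous and constant from $X$ on. Nothing else is assumed about them. An amount that fluctuates, or is revealed only at the end, is covered by the lump sum $V(t)=V1\{t\ge X\}$. Put

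$$S(x)=\mathbb P(V>x),\qquad Q(v)=\inf\{x\ge0:S(x)\le v\},\qquad T(x)=\inf\{t\ge0:V(t)>x\}.$$

Let $\widehat F$ and $\widehat G$ be the Kaplan–Meier estimators of $F$ and $G$. We use

$$\widehat S(x)=\frac1n\sum_{i=1}^n\frac{1\{V_i(Z_i)>x\}}{1-\widehat G(T_i(x))},\tag{2}$$

which is in essence the weighted estimator of Zhao and Tsiatis (1997), without a horizon. An open claim counts as soon as it has passed $x$.

Almost surely the $Z_i$ are distinct and no path jumps at any $Y_j$. Hence $V_i(Z_i)>x$ if and only if $T_i(x)<Y_i$, and the denominators that occur are positive. The function $\widehat S$ is a right-continuous step function, not necessarily monotone.

Fix a twice continuously differentiable $\Psi\ge0$, not identically zero, with support in $[1/2,1]$. For a tail fraction $u\in(0,1]$, let $\widehat x_u=\inf\{x\ge0:\widehat S(x)\le u/8\}$ and

$$\widehat\ell_j=\int_0^{\widehat x_u}\Psi\big(2^j\widehat S(x)/u\big)\,dx\quad(j=0,1),\qquad \widehat\gamma_u=\log_2\frac{\widehat\ell_1}{\widehat\ell_0},$$

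with $\widehat\gamma_u=0$ if this is undefined. This is a smoothed Pickands estimator in the spirit of Segers (2005), and it works for an index of either sign. With $h_\gamma(d)=\int_1^dz^{\gamma-1}dz$ and $I(\gamma)=\int\Psi(y)y^{-\gamma-1}dy$, an extreme quantile is estimated by

$$\widehat Q_u(\varepsilon)=\widehat x_u+\frac{8^{\widehat\gamma_u}\widehat\ell_0}{I(\widehat\gamma_u)}\,h_{\widehat\gamma_u}\Big(\frac u{8\varepsilon}\Big).$$

Next, let $m(v)=n\bar H(F^{\leftarrow}(1-v))$ for $0<v<1$, and $m(v)=n$ for $v\ge1$. This is the expected number at risk when a fraction $v$ of the population is alive. Define $K$ and $\omega$ by

$$\frac1{K(u)}=\int_0^1\frac{2y\,dy}{1+m(uy)},\qquad \omega^2(u)=\frac{u^2}{K(u)}=\int_0^u\frac{2v\,dv}{1+m(v)}.\tag{3}$$

Both functions are continuous and nondecreasing, and

$$1\le K(u)\le1+nu,\qquad K(u)\le K(\lambda u)\le\lambda^2K(u)\quad(\lambda\ge1).\tag{4}$$

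The first result needs no extreme value condition.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $c_\alpha$ such that, for all $n$, all $u\in(0,1]$, all $G$ and all laws of $(X,V(\cdot))$,*

$$\mathbb P\Big(\sup_{x\ge Q(u)}\frac{|\widehat S(x)-S(x)|}{u}>\frac{c_\alpha}{\sqrt{K(u)}}\Big)\le\alpha .$$

*Conversely, for all $n,u,F,G$ and every estimator of $S$, there is a law with $X\sim F$ under which the corresponding supremum is at least $1/(32\sqrt{K(u)})$ with probability at least $1/4$.*

For $\beta>0$ and $B\ge1$, let $\mathcal P(F,\beta,B)$ consist of all laws of $(X,V(\cdot))$ such that $X\sim F$ and, for some $a>0$ and $|\gamma|\le B$,

$$\Big|\frac{Q(yv)-Q(v)}{av^{-\gamma}}-h_\gamma(1/y)\Big|\le Bv^\beta,\qquad \tfrac12\le y\le1,\quad 0<v<1/B.\tag{5}$$

Here $\gamma$ is the extreme value index of $V$, and (5) is a uniform version of the usual second-order condition with $\rho=-\beta$. Let $u^*\in(0,1]$ be the unique solution of $u^{2\beta}K(u)=1$, and set

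$$r_n=(u^*)^\beta=K(u^*)^{-1/2}.$$

Define $\widehat K$ by (3), with $\widehat m(v)=\#\{i:1-\widehat F(Z_i-)\le v\}$ in place of $m(v)$. Let $\widehat u$ be the smallest $u\in\{1,\frac12,\frac14,\dots\}$ with $u^{2\beta}\widehat K(u)\ge1$. The following theorem is the main result.

**Theorem 2.** *There are positive constants $c_1=c_1(\alpha,\beta,B,\Psi)$ and $c_2=c_2(\beta)$ such that, for all $n$, $F$ and $G$,*

$$\sup_{\mathcal P(F,\beta,B)}\mathbb P\big(|\widehat\gamma_{\widehat u}-\gamma|\wedge1>c_1r_n\big)\le\alpha,\qquad \inf_{\widetilde\gamma}\sup_{\mathcal P(F,\beta,B)}\mathbb P\big(|\widetilde\gamma-\gamma|\wedge1\ge c_2r_n\big)\ge\frac14 .$$

*The infimum is over all estimators, including those that use $F$ and $G$. For $0<\varepsilon\le u^*r_n/2$, both statements also hold for the relative error in estimating $Q(\varepsilon)$, with the estimator $\widehat Q_{\widehat u}(\varepsilon)$ and the rate $\min\{1,r_n\log(u^*/\varepsilon)\}$.*

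To make the rate explicit, consider the condition

$$\bar G\asymp\bar F^{1/p-1}\ \text{ on }[0,\tau_F),\qquad 0<p\le1.\tag{6}$$

If $p(z)=\mathbb P(\delta=1\mid Z=z)$, then $\log(\bar G^p/\bar F^{1-p})(t)=\int_0^t(p(z)-p)\,dH(z)/\bar H(z)$. So (6) holds when $\tau_F=\tau_G$ and $p(z)$ tends to $p$ like a power of $\bar H(z)$.

**Corollary 1.** *For fixed $F$ and $G$, $r_n\to\bar F(\tau_G)^{\beta/(1+\beta)}$. In particular, $\gamma$ can be estimated uniformly consistently if and only if $\tau_F\le\tau_G$. Under (6),*

$$r_n\asymp\begin{cases}n^{-\beta p/(1+2\beta p)},&p>1/2,\\ (n/\log n)^{-\beta/(2+2\beta)},&p=1/2,\\ n^{-\beta p/(1+\beta)},&p<1/2.\end{cases}$$

Not knowing $\beta$ costs at most a factor $\log\log n$ in the sample size, the price found for complete data by Carpentier and Kim (2015).

**Corollary 2.** *Let $L$ be the smallest odd integer above $16\log\log n$. There are an estimator $\check\gamma$ that uses none of $\beta,F,G$, and a constant $c=c(B,\Psi)$, such that $\mathbb P(|\check\gamma-\gamma|>c\,r_{\lfloor n/L\rfloor})\to0$, uniformly in $\beta,F,G$ and over $\mathcal P(F,\beta,B)$.*

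When large amounts show themselves early, $\widehat\gamma_u$ does better than in the worst case. Define $\ell_j=\int_0^\infty\Psi(2^jS(x)/u)\,dx$ and $\gamma_u=\log_2(\ell_1/\ell_0)$, and put $x_0=Q(2u)$, $x_1=Q(u/16)$. For $s>0$, let

$$\Delta(s)=\mathbb P\big(s\le T(x)<\infty\text{ for some }x\in[x_0,x_1]\big),\qquad \eta(s)=\Delta(s)+\frac1{n\bar G(s)} .$$

Note that $\Delta(s)\le\bar F(s)$. Further, let

$$\psi(x)=\frac1{\log2}\Big\{\frac{2\Psi'(2S(x)/u)}{\ell_1}-\frac{\Psi'(S(x)/u)}{\ell_0}\Big\},\qquad\phi(y)=\int_0^y\psi(x)\,dx,$$

and, with $D(t)=\phi(V(s-))-\phi(V(t))$,

$$\sigma_n^2=\frac1{nu^2}\Big\{\operatorname{Var}\phi(V(s-))+\int_0^s\operatorname{Var}(D(t)\mid X>t)\,\frac{\bar F(t)\,dG(t)}{\bar G(t)^2}\Big\}.\tag{7}$$

The time $s$ enters only the analysis, not the estimator.

**Theorem 3.** *Fix $G$ and the law of $(X,V(\cdot))$, with $V$ in a max-domain of attraction of index $\gamma\in\mathbb R$. Let $u=u_n\to0$ and $s=s_n$. Then $\gamma_u\to\gamma$, and $\gamma_u=\gamma+O(u^\beta)$ under (5). Moreover:*

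(i) *If $\eta(s)=o(u)$, then $\widehat\gamma_u\to\gamma$ in probability.*

(ii) *If $n\bar H(s)\to\infty$ and $\eta(s)=o(u\sigma_n)$, then $(\widehat\gamma_u-\gamma_u)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.*

(iii) *If $\inf_t\eta(t)=o(\sqrt{u/n})$, then some sequence $s$ satisfies the conditions in (ii), with $\liminf nu\sigma_n^2>0$.*

We now turn to the proofs. The letter $c$ denotes positive constants that may change from line to line.

Let $J_i(t)=1\{Z_i\ge t\}$, $R=\sum_iJ_i$, $\Lambda=-\log\bar G$ and $M_i(t)=1\{Z_i\le t,\delta_i=0\}-\int_0^tJ_i\,d\Lambda$. We use the filtration that reveals all lifetimes and paths at time $0$, and each censoring when it occurs. The $M_i$ are then orthogonal martingales with $d\langle M_i\rangle=J_i\,d\Lambda$. The process $\Xi=(1-\widehat G)/\bar G-1$, stopped at the largest observation $Z_{n,n}$, satisfies

$$\Xi(t)=-\sum_i\int_0^{t\wedge Z_{n,n}}\frac{1+\Xi(z-)}{R(z)}\,dM_i(z).\tag{8}$$

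On $[0,Z_{n,n}]$, each of the ratios

$$\frac{1-\widehat F(t-)}{\bar F(t)},\qquad\frac{1-\widehat G(t-)}{\bar G(t)},\qquad\frac{R(t)}{n\bar H(t)}$$

exceeds $\lambda\ge1$ somewhere with probability at most $1/\lambda$. The third falls below $1/\lambda$ somewhere with probability at most $\lambda e^{1-\lambda}$. For these facts see Gill (1983) and Shorack and Wellner (1986).

Let $\Omega_\lambda$ be the event that all three ratios stay in $[1/\lambda,\lambda]$ on $[0,Z_{n,n}]$. Since the third is the product of the first two, $\mathbb P(\Omega_\lambda)\to1$ as $\lambda\to\infty$, uniformly in $n,F,G$.

**Lemma 1.** *Let $d_1,\dots,d_l$ be martingale differences. Let each $a_k$ be a deterministic right-continuous function that is a difference of two nondecreasing functions with values in $[0,A_k]$. Then, for an absolute constant $c$,*

$$\Big\|\sup_x\Big|\sum_ka_k(x)d_k\Big|\Big\|_4\le c\Big(\sum_kA_k^2\|d_k\|_4^2\Big)^{1/2}.$$

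**Proof.** It suffices to treat finitely many $x$, nondecreasing $a_k$ and nonzero $d_k$. Put $|a|^2=\sum a_k^2\|d_k\|_4^2$. The inequalities of Burkholder and Minkowski give $\|\sum a_kd_k\|_4\le c|a|$ for every vector $a$.

Join $0$, the successive vectors $a(x)$ and $A$ by line segments, and parametrize this curve by $\tau=|a|^2$. Its coordinates are nonnegative and nondecreasing, so $|a(\tau')-a(\tau)|^2\le|\tau'-\tau|$. The largest of the $2^j$ increments of $\sum a_k(\tau)d_k$ over the $j$th dyadic partition of $[0,|A|^2]$ therefore has $L^4$-norm at most $c2^{-j/4}|A|$. Sum over $j\ge0$. $\square$

Let $\mu_x$ be the law of $T(x)$ restricted to $[0,\infty)$. Let $\widetilde\mu_x$ put mass $1/(n\bar G(T_i(x)))$ at each $T_i(x)$ with $T_i(x)<Y_i$. Then

$$S(x)=\mu_x[0,\infty),\qquad\widehat S(x)=\int(1+\Xi)^{-1}d\widetilde\mu_x .$$

On $\Omega_\lambda$ we have $1+\Xi\ge1/\lambda$ at every atom of $\widetilde\mu_x$, because an atom either precedes $Z_{n,n}$ or is an uncensored lifetime. In Lemma 2 and the proof of Theorem 1, the $O_{\mathbb P}$-bounds are uniform in $n$, $u$ and all distributions.

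**Lemma 2.** (a) *Let $0<s\le\infty$ and $\bar G(s-)>0$. If $f$ is nondecreasing and right-continuous with values in $[0,1]$, then*

$$\mathbb E\sup_{x\ge0}\Big(\int_{[0,s)}f\,d(\widetilde\mu_x-\mu_x)\Big)^2\le c\,\mathbb E\,\frac{1\{V>0\}}{n\bar G(X\wedge s)} .$$

(b) *If $\mathbb P(V>0)\le u$, then $\sup_{x\ge0}\widetilde\mu_x[0,\infty)=O_{\mathbb P}(u)$.*

**Proof.** (a) The integral against $\widetilde\mu_x$ is a sum of $n$ independent terms, and its mean is the integral against $\mu_x$. As a function of $x$, the $i$th term is right-continuous, nondecreasing on an initial interval and zero afterwards. It is bounded by $A_i=1\{V_i>0\}/(n\bar G(Z_i\wedge s))$, so it has the form required in Lemma 1. Symmetrize, and apply Lemma 1 to the random signs, given the data. This gives the bound $c\sum\mathbb EA_i^2$. Finally, $\mathbb E\,\bar G(Y\wedge t)^{-2}=2/\bar G(t)-1$.

(b) Fix $\alpha\in(0,1)$. If $nu\le\alpha$, all $V_i$ vanish with probability at least $1-\alpha$. Otherwise let $s=\inf\{t:nu\bar G(t)\le\alpha\}\le\infty$. With probability at least $1-\alpha$, no $i$ has both $V_i>0$ and $Y_i>s$, and then every $\widetilde\mu_x$ is carried by $[0,s)$. For $f=1$ the bound in (a) is at most $cu^2/\alpha$, and $\mu_x[0,s)\le u$. $\square$

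**Proof of Theorem 1.** *Upper bound.* Replacing $V(t)$ by $(V(t)-Q(u))_+$, we may assume that $\mathbb P(V>0)\le u$ and take the supremum over $x\ge0$. Write $\omega=\omega(u)$ and fix a large $\lambda$, on which constants may depend.

Let $\kappa=\lceil\sqrt n\rceil$, and choose $0=t_\kappa<\dots<t_1=s$ with $n\bar H(t_k)=k^2\wedge n$. Put $v_0=\bar F(s)=1/(n\bar G(s))$. Then $m(v)\le1$ for $v<v_0$, and $m(v)\ge v/v_0$ for $v_0<v\le1$. In particular, $u\wedge v_0\le\sqrt2\,\omega$. If $u\le v_0$, the claim follows from Lemma 2(b). So let $u>v_0$.

For nonnegative nondecreasing $f$ we have $\mathbb E[f(X);V>0]\le\int_0^uf(F^\leftarrow(1-v))\,dv$. Hence

$$\mathbb E\,\frac{1\{V>0\}}{n\bar G(X\wedge s)}\le v_0^2+\int_{v_0}^u\frac{v\,dv}{m(v)}\le3\omega^2.\tag{9}$$

From now on let $f=(1\vee n\bar H)^{-9/16}$. A finite $T(x)$ is at most $X$, so the Cauchy–Schwarz inequality gives

$$\int f\,d\mu_x\le v_0+\Big(\int_{v_0}^u\frac{v\,dv}{m(v)}\Big)^{1/2}\Big(\int_{v_0}^u\frac{dv}{v\,m(v)^{1/8}}\Big)^{1/2}\le(\sqrt2+\sqrt8)\,\omega.\tag{10}$$

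We next approximate $\Xi$ by a step function. Let $\Xi^*$ be the integral (8) restricted to the predictable set where $1+\Xi(z-)\le\lambda$ and $R(z)\ge n\bar H(z)/\lambda$. On $\Omega_\lambda$ it equals $\Xi$. On $(t_{k+1},t_k]$, the function $\Lambda$ increases by at most $2/k$. On that interval, therefore, $\Xi^*$ has jumps at most $\lambda^2k^{-2}$ and predictable variation at most $2\lambda^3k^{-3}$.

A martingale $M$ that starts at $0$, with jumps bounded by $b$ and predictable variation bounded by $w$, satisfies $\|\sup|M|\|_4\le c(b+\sqrt w)$. This follows from Bernstein's inequality for martingales; see Shorack and Wellner (1986), Appendix B. Consequently,

$$\Big\|\sup_{t_{k+1}\le t\le t_k}|\Xi^*(t)-\Xi^*(t_{k+1})|\Big\|_4\le ck^{-3/2},\qquad\Big\|\sup_{t\le t_k}|\Xi^*(t)|\Big\|_4\le\frac ck.\tag{11}$$

Call these two suprema $\zeta_k$ and $\zeta_k'$. The sums $\sum_k(k^{9/8}\zeta_k)^4$ and $\sum_k(k^{9/8}\zeta_k'^2)^2$ have bounded expectations. Thus

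$$\Theta:=3\max_kk^{9/8}(\zeta_k+\lambda\zeta_k'^2)=O_{\mathbb P}(1).$$

Let $d_k=\Xi^*(t_k)-\Xi^*(t_{k+1})$; these are martingale differences in decreasing order of $k$. For $t\in[t_{k+1},t_k)$ we have $\sum_jd_j1\{t\ge t_j\}=\Xi^*(t_{k+1})$ and $k^{-9/8}\le3f(t)$. Since $(1+\Xi)^{-1}=1-\Xi+\Xi^2/(1+\Xi)$, it follows that, on $\Omega_\lambda$,

$$\begin{aligned}|\widehat S(x)-S(x)|\le{}&(\lambda\widetilde\mu_x+\mu_x)[s,\infty)+\big|(\widetilde\mu_x-\mu_x)[0,s)\big|+\Theta\int_{[0,s)}f\,d\widetilde\mu_x\\&+\sum_k|d_k|\,\big|(\widetilde\mu_x-\mu_x)[t_k,s)\big|+\Big|\sum_kd_k\,\mu_x[t_k,s)\Big| .\end{aligned}$$

We show that the supremum over $x$ of each term is $O_{\mathbb P}(\omega)$. For the first term, apply Lemma 2(b) to the paths $V(t)1\{X\ge s\}$ and use $v_0\le\sqrt2\,\omega$. For the second and third, use Lemma 2(a), (9) and (10). By the Cauchy–Schwarz inequality, Lemma 2(a), (9) and (11), the supremum of the fourth has expectation at most $c\,\omega\sum k^{-3/2}$.

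For the last term, write

$$\mu_x[t_k,s)=\mathbb P(V>0,X\ge t_k,T(x)\ge t_k)-\mathbb P(V>0,X\ge t_k,T(x)\ge s).$$

Thus Lemma 1 applies with $A_k=u\wedge\bar F(t_k)$. Since $\bar F(t_k)>v$ implies $k^2\ge m(v)$,

$$\sum_kA_k^2\|d_k\|_4^2\le c\int_0^u2v\sum_{k\ge1,\ k^2\ge m(v)}k^{-3}\,dv\le c\,\omega^2 .$$

This proves the upper bound.

*Lower bound.* We perturb the tail of $V$ and assign most of the perturbation to lifetimes that are rarely completed. Write $K=K(u)$, let $0<\theta\le1/(4\sqrt K)$, and put

$$q(v)=\frac{2Kv}{u(1+m(v))},\qquad 0<v\le u.$$

From (3) and $\omega^2(u)\ge v^2/(1+m(v))$ we obtain

$$\int_0^uq(v)\,dv=u,\qquad q\le2\sqrt K,\qquad\int_0^uq(v)^2\,\frac{m(v)}v\,dv\le2K.\tag{12}$$

The density $f_\theta(y)=y^{-\theta/(1+\theta)}/(1+\theta)$ on $(0,1)$ satisfies $f_\theta\ge1-\theta$ and $\int(f_\theta-1)^2=\theta^2/(1-\theta^2)\le2\theta^2$. Hence $1+q(v)(f_\theta-1)$ is also a density.

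Let $X\sim F$ and $U=\bar F(X)$, and let $V$ be paid as a lump sum. If $U>u$, put $V=U^{-1/2}$. If $U=v\le u$, put $V=(uU')^{-1/2}$, where $U'$ is conditionally uniform under $P_0$ and has conditional density $1+q(v)(f_\theta-1)$ under $P_1$. By (12), under $P_1$ the density of $U'$ given $U\le u$ is $f_\theta$. The two quantile functions are therefore

$$Q_0(v)=v^{-1/2},\qquad Q_1(v)=v^{-1/2}\max(1,u/v)^{\theta/2},\qquad0<v<1.\tag{13}$$

The law of $(Z,\delta)$ is the same under $P_0$ and $P_1$. Given $U=v$, the amount is seen with probability $m(v)/(nv)$, and otherwise the observed path is zero. By (12), the $\chi^2$-divergence for one observation is at most $4\theta^2K/n\le1/(4n)$. The Kullback–Leibler divergence between the samples is then at most $1/4$, and Pinsker's inequality bounds their total variation distance by $1/2$. So every test between $P_0$ and $P_1$ errs with probability at least $1/4$ under one of them.

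At $x=(u/2)^{-1/2}$ the two survival functions differ by $u(2^{-1/(1+\theta)}-2^{-1})\ge u\theta/4$. Taking $\theta=1/(4\sqrt K)$ completes the proof. $\square$

**Proof of Theorem 2.** *Lower bound.* Use the pair just constructed, with $u=u^*$ and $\theta=\beta r_n/(4+4\beta)$. Clearly $Q_0$ satisfies (5) with $\gamma=1/2$. For $Q_1$ take $\gamma=(1+\theta)/2$ and $a=\gamma u^{\theta/2}$. The ratio $-Q_1'(z)/(az^{-\gamma-1})$ equals $1$ for $z<u$ and $(z/u)^{\theta/2}/(1+\theta)$ for $z>u$. Since $\theta\le\beta$, it differs from $1$ by at most

$$\theta(1+1/\beta)(z/u)^\beta=z^\beta/4 .$$

Integration over $[yv,v]$ gives (5). The two indices differ by $\theta/2$, and $Q_1(\varepsilon)/Q_0(\varepsilon)=(u^*/\varepsilon)^{\theta/2}$ by (13). Both lower bounds follow from the testing bound.

*Upper bound for fixed $u$.* Let $u\le1/(4B)$ and $b=(2u)^\beta$. In this step the constants do not depend on $\beta$. Fubini's theorem gives

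$$\ell_j=\int_{1/2}^1\Psi'(y)\{Q(yv)-Q(v)\}\,dy,\qquad v=2^{-j}u.\tag{14}$$

If $b$ is below a small constant, (5) now yields $\ell_j=a(2^{-j}u)^{-\gamma}I(\gamma)(1+O(b))$. Hence $\gamma_u=\gamma+O(b)$. Condition (5) also gives $Q(3u/2)>Q(2u)$ and

$$x_1-x_0=O(\ell_j),\qquad S(x_0)>3u/2.\tag{15}$$

Put $e=\sup_{[x_0,x_1]}|\widehat S-S|/u$, and suppose that

$$e\le1/16\quad\text{and}\quad\widehat S>u\text{ on }[0,x_0].\tag{16}$$

Then $x_0\le\widehat x_u\le x_1$ and $S(\widehat x_u)\le3u/16$. It follows that $\widehat S\le u/4$ on $[\widehat x_u,x_1]$, so that

$$\widehat\ell_j-\ell_j=\int_{x_0}^{x_1}\big\{\Psi(2^j\widehat S/u)-\Psi(2^jS/u)\big\}\,dx=O(e\ell_j).\tag{17}$$

Apply Theorem 1, with $2u$, to the paths $V(t)1\{V>x_0\}$. Their estimator (2) equals $\widehat S$ on $[x_0,\infty)$. On $[0,x_0]$ it is at most $\widehat S$, and its target there is $S(x_0)$. Hence, with probability at least $1-\alpha$, we have $e\le cK(u)^{-1/2}$ and $\inf_{[0,x_0]}\widehat S\ge S(x_0)-cuK(u)^{-1/2}$. On this event,

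$$|\widehat\gamma_u-\gamma|\wedge1\le c\big\{(2u)^\beta+K(u)^{-1/2}\big\},\qquad c=c(\alpha,B,\Psi).\tag{18}$$

Indeed, if the expression in braces is small, then (15)–(17) apply; otherwise (18) is trivial.

*The choice of $u$.* On $\Omega_\lambda$ we have $n\bar H(Z_{n,n})\le\lambda$. So $(1+R)/(1+n\bar H)$ lies in $[1/(2\lambda),\lambda]$ on the whole half-line. Also, $1-\widehat F(Z_i-)$ is within a factor $\lambda$ of $\bar F(Z_i)$. Therefore

$$\frac{1+m(v/\lambda)}{2\lambda}\le1+\widehat m(v)\le\lambda\big(1+m(\lambda v)\big),$$

and (3) and (4) give

$$K(u)/(2\lambda^3)\le\widehat K(u)\le\lambda^3K(u)\quad\text{for all }u.\tag{19}$$

Thus $u^*/c\le\widehat u\le cu^*$ on $\Omega_\lambda$, which leaves a bounded number of possible values. We may assume that $r_n$ is small, since otherwise the claim is trivial. A union bound in (18), together with (4), proves the result for $\gamma$.

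*Quantiles.* Let $u$ be one of these values, and put $v=u/8$ and $d=v/\varepsilon$. We may assume that $r_n\log(u^*/\varepsilon)$ is small, so that $d\ge2$. On the event just used, $Q(v+eu)\le\widehat x_u\le Q(v-eu)$. By (5) and (17),

$$\widehat x_u=Q(v)+O(r_nav^{-\gamma}),\qquad 8^{\widehat\gamma_u}\widehat\ell_0/I(\widehat\gamma_u)=av^{-\gamma}(1+O(r_n)).$$

We have $1\le\sum_{0\le j\le\log_2d}2^{j\gamma}\le c\,h_\gamma(d)$. Summing (5) along $v,v/2,\dots$ therefore gives

$$Q(\varepsilon)-Q(v)=av^{-\gamma}h_\gamma(d)(1+O(r_n)).$$

Finally, $|\log(h_{\widehat\gamma_u}(d)/h_\gamma(d))|\le|\widehat\gamma_u-\gamma|\log d$. Together these bounds give $|\widehat Q_u(\varepsilon)-Q(\varepsilon)|\le c\,r_n(\log d)\,Q(\varepsilon)$. $\square$

**Proof of Corollary 1.** By dominated convergence, $1/K(u)\to\min\{1,\bar F(\tau_G)/u\}^2$, which gives the limit of $r_n$. Under (6), with $k=nu^{1/p}\ge2$,

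$$1/K(u)\asymp\int_0^1\frac{y\,dy}{1+ky^{1/p}}.$$

This is of order $1/k$, $(\log k)/k$ or $k^{-2p}$ in the three cases. Now solve $u^{2\beta}K(u)=1$. $\square$

**Proof of Corollary 2.** We combine medians over subsamples with the method of Lepski (1990). Form $L$ disjoint groups of size $n'=\lfloor n/L\rfloor$, and let $K$ and $u^*$ refer to size $n'$. For $u=2^{-j}/(4B)$, $0\le j\le\log_2n$, let $\check\gamma_u$ be the median of the group estimates, each projected on $[-B,B]$. Let $\check K(u)$ be the median of the group values of $\widehat K(u)$.

By (18), (19) and Hoeffding's inequality, there is $c_0=c_0(B,\Psi)$ such that

$$|\check\gamma_u-\gamma|\le c_0\{(2u)^\beta+K(u)^{-1/2}\},\qquad c_0^{-2}\le\check K(u)/K(u)\le c_0^2$$

for all these $u$, outside an event of probability at most $(1+\log_2n)e^{-L/8}\to0$.

Intersect the intervals $\check\gamma_u\pm2c_0^2\check K(u)^{-1/2}$ in increasing order of $u$. Let $\check\gamma$ be the midpoint of the last nonempty intersection, projected on $[-B,B]$. Every interval with $u\le u^*/2$ contains $\gamma$. If $u^*\ge1/n$, the largest such grid point is at least $u^*/(4B)$, and by (4) its interval has length at most $c\,r_{n'}$. If $u^*<1/n$, then $r_{n'}\ge2^{-1/2}$ and the claim is trivial. $\square$

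**Proof of Theorem 3.** The domain of attraction condition states that $\{Q(yv)-Q(v)\}/a(v)\to h_\gamma(1/y)$ locally uniformly, for a function $a$ with $a(v/2)/a(v)\to2^\gamma$. By (14), $\gamma_u\to\gamma$, (15) holds for large $n$, and $\int|\psi|=O(1)$. The bias bound under (5) was obtained above. Write $\eta=\eta(s)$.

(i) Let $\widehat S^\circ$ and $S^\circ$ belong to the paths $1\{T(x_0)<s\}\min\{V(t),V(s-)\}$. The estimator $\widehat S^\circ$ does not change if every $Y_i\ge s$ is replaced by $\infty$. After this replacement $m(v)\ge nv\bar G(s)$ for $v\le1$, so Theorem 1 gives

$$\sup_{x\ge0}|\widehat S^\circ-S^\circ|=O_{\mathbb P}(\sqrt{u\eta}).$$

We have $\widehat S\ge\widehat S^\circ$ everywhere, and $S^\circ\ge S(x_0)-\eta$ on $[0,x_0]$. On $[x_0,x_1]$, only paths in the event defining $\Delta(s)$ contribute to $\widehat S-\widehat S^\circ$ and $S-S^\circ$. By Lemma 2(b), both differences are $O_{\mathbb P}(\eta)$ uniformly on that interval. Hence $e=O_{\mathbb P}(\sqrt{\eta/u})$, (16) holds with probability tending to one, and (17) proves (i).

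(ii) Since $\phi$ is bounded and vanishes on $[0,x_0]$, (7) gives $\sigma_n^2\le c\eta/u$. The assumption thus implies $\eta=o(u)$. A second-order expansion in (17) yields

$$u(\widehat\gamma_u-\gamma_u)=\int\psi\,\widehat S^\circ dx-\mathbb E\phi(V(s-))+O_{\mathbb P}(\eta).\tag{20}$$

The substitution $t=T_i(x)$ gives

$$\int\psi\,\widehat S^\circ dx=\sum_i\int_{[0,s)}w_i(t)\,d\phi(V_i(t)),\qquad w_i(t)=\frac{1\{t<Y_i\}}{n(1-\widehat G(t))},$$

where $V_i(0-)=0$. The weights start at $1/n$. When subject $j$ is censored, its weight is shared equally among the others at risk, as in Efron (1967).

Let $\bar D(t)$ be the average of the $D_i(t)$ over the subjects at risk. On the event $R(s)\ge2$, whose probability tends to one, summation by parts gives

$$\int\psi\,\widehat S^\circ dx=\frac1n\sum_i\phi(V_i(s-))+\sum_j\int_0^s\frac{b_n(\bar D-D_j)}{n\bar G}\,dM_j,\qquad b_n(t)=\frac{R(t)1\{R(t)\ge2\}}{(R(t)-1)(1+\Xi(t-))}.$$

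The compensators cancel because $\sum_jJ_j(\bar D-D_j)=0$. Representations of this kind go back to Robins and Rotnitzky (1992). By (11) and $n\bar H(s)\to\infty$, we have $\sup_{t\le s}|b_n(t)-1|\to0$ in probability.

Let $d(t)$ and $\nu(t)$ be the mean and variance of $D(t)$ given $X>t$. Replacing $b_n(\bar D-D_j)$ by $d-D_j$ produces an error martingale with predictable variation

$$\int_0^s\Big\{(b_n-1)^2\sum_jJ_j(\bar D-D_j)^2+R(\bar D-d)^2\Big\}\frac{d\Lambda}{(n\bar G)^2}.$$

Conditioning on the risk set shows that

$$\mathbb E\sum_jJ_j(\bar D-D_j)^2\le n\bar H\nu,\qquad\mathbb E\,R(\bar D-d)^2\le\nu .$$

Also, $\int_0^sn\bar H\nu\,(n\bar G)^{-2}d\Lambda\le u^2\sigma_n^2$. The predictable variation is therefore $o_{\mathbb P}(u^2\sigma_n^2)$, and by Lenglart's inequality the error is $o_{\mathbb P}(u\sigma_n)$. Now (20) becomes

$$u(\widehat\gamma_u-\gamma_u)=\frac1n\sum_j\Big\{\phi(V_j(s-))-\mathbb E\phi(V(s-))+\int_0^s\frac{d-D_j}{\bar G}\,dM_j\Big\}+o_{\mathbb P}(u\sigma_n).$$

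The summands are centered and i.i.d., and their average has variance $u^2\sigma_n^2$. After division by $n$, each is bounded by $c/(n\bar G(s))=o(u\sigma_n)$. Lindeberg's theorem proves (ii).

(iii) Choose $s$ and $\epsilon_n\to0$ with $\eta(s)\le\epsilon_n^2\sqrt{u/n}$, and replace $s$ by $s\wedge F^\leftarrow(1-\epsilon_n\sqrt{u/n})$. Since $\Delta\le\bar F$, we still have $\eta=o(\sqrt{u/n})$, and now $n\bar H(s)\ge1/\epsilon_n$. As $\eta\ge1/n$, it follows that $nu\to\infty$ and $\eta=o(u)$.

For $z\in[1/2,1]$,

$$\phi(Q(uz))\to-\frac1{I(\gamma)\log2}\int_z^1\Psi'(y)y^{-\gamma-1}dy,$$

and the limit is not identically zero. By Fatou's lemma, $\mathbb E\phi(V)^2\ge cu$ for large $n$. The variable $\phi(V(s-))$ has mean $O(u)$ and differs from $\phi(V)$ with probability at most $\eta$. Hence $\sigma_n^2\ge c/(nu)$, and so $\eta=o(u\sigma_n)$. $\square$

## 3. Examples

We evaluate the rate for some standard distributions, and then compare two extreme forms of dependence between amount and lifetime.

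**Example 1.** *Burr, reverse Burr and logistic lifetimes, with arbitrary amounts.*

The three pairs $(F,G)$ simulated by Einmahl *et al.* (2008) satisfy (6). Take $\beta=1$, for which the complete-data rate is $n^{-1/3}$. The Burr and reverse Burr pairs have $p=8/9$, so $r_n\asymp n^{-8/25}$. The logistic pair has $p=1/2$, so $r_n\asymp(n/\log n)^{-1/4}$. The value $p=0.28$ that they estimate for the Australian AIDS data would give $r_n\asymp n^{-0.14}$ for an amount such as the cost of treatment.

Under (6), the choice $\bar F(s)=n^{-p}$ gives $\eta(s)=O(n^{-p})$. If $p>1/2$, Theorem 3 therefore yields asymptotic normality under every form of dependence, as soon as $u\to0$ and $un^{2p-1}\to\infty$.

**Example 2.** *The classical model, $V(t)=t\wedge X$.*

Let $F$ be in a max-domain of attraction, assume (6), and let $u\to0$ and $k=nu^{1/p}\to\infty$. For $s=Q(u/32)$ we have $\Delta(s)=0$, $n\bar H(s)\asymp k$ and $\eta(s)\asymp u/k$. Hence $\sigma_n^2\le c/k$.

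For $t\le x_0$ we have $D(t)=\phi(X)$, which is nonzero with probability at most $u\le\bar F(t)/2$. Thus

$$\bar F(t)\operatorname{Var}(D(t)\mid X>t)\ge\tfrac12\mathbb E\phi(X)^2\ge cu .$$

By (7), $\sigma_n^2\ge c/(nu\bar G(x_0))$, so $\sigma_n^2\asymp1/k$. Theorem 3(ii) now gives asymptotic normality at rate $\sqrt k$ for every $p\in(0,1]$.

Under (5), balancing $k^{-1/2}$ against $u^\beta$ gives the rate $n^{-\beta p/(1+2\beta p)}$. By Corollary 1, the whole of model (1) admits this rate if and only if $p>1/2$.

**Example 3.** *A lump sum independent of the lifetime.*

The slow rate for $p<1/2$ is already forced by alternatives to independence. Let $V=U^{-1/2}$, with $U$ uniform and independent of $X$. Choose $s$ with $n\bar H(s)=1/4$, and put $\pi=\bar F(s)$, $u=\pi^{1/(1+\beta)}$ and $\theta=cu^\beta$, with $c$ small. The density $f(y)\propto\max\{1,(u/y)^\theta\}$ on $(0,1)$ is at least $1-2u\theta\ge1-\pi$.

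As an alternative, give $U$ the density $1+(f-1)/\pi$ when $X>s$, and keep it uniform otherwise. Its marginal density is then $f$, so $V$ has index $\gamma=1/(2-2\theta)$. For a suitable $a$, the ratio $-Q'(z)/(az^{-\gamma-1})$ equals $1$ below $\int_0^uf=u(1+O(\theta))$, and equals $(1+O(\theta))(z/u)^{\gamma-1/2}$ above. As in the proof of Theorem 2, (5) holds.

The two samples can be coupled so that they agree unless some $Z_i>s$, an event of probability at most $1/4$. Under one of the two laws, every estimator therefore has an error of order at least $\pi^{\beta/(1+\beta)}$ with probability at least $1/4$. Under (6) this order is $n^{-\beta p/(1+\beta)}$.

## 4. Application to life annuities

An annuity paid at rate $W$ has $V(t)=W(t\wedge X)$. We first show that the paid amounts and censoring indicators do not determine its extreme value index.

Let $X$ and $Y$ be exponential with rates $p$ and $1-p$, where $0<p<1$. Then $Z$ is standard exponential and independent of $\delta$. Let $1/W$ be independent of $(X,Y)$ and standard gamma with shape $1/\gamma>0$. Then

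$$\mathbb P(V>x)=(1+px)^{-1/\gamma},\qquad\mathbb P(V(Z)>x\mid\delta)=(1+x)^{-1/\gamma}.$$

Consider a second portfolio with the same $F$ and $G$, but with payments $V'(t)=e^{\gamma(t\wedge X)}-1$. For it,

$$\mathbb P(V'>x)=(1+x)^{-p/\gamma},\qquad\mathbb P(V'(Z)>x\mid\delta)=(1+x)^{-1/\gamma}.$$

So $(V(Z),\delta)$ and $(V'(Z),\delta)$ have the same law, while the indices are $\gamma$ and $\gamma/p$.

In the second portfolio the amounts are independently censored by $e^{\gamma Y}-1$. Hence every estimator based on amounts and indicators that is consistent in the classical Pareto-type model converges to $\gamma/p$ for the annuities. With $p=0.28$, it overstates the index by a factor of about $3.6$. The estimator of Theorem 2, which also uses the times, is consistent for both portfolios.

More generally, let $Y$ be finite, let $W$ be independent of $(X,Y)$, and let $\mathbb P(W>x)$ be regularly varying with index $-1/\gamma$. Assume that

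$$\mathbb E\big[(1+X)^b/\bar G(X)\big]<\infty\quad\text{for some }b>1/\gamma.\tag{21}$$

In the exponential case this means $p>1/2$. Let $u\to0$ and $nu\to\infty$. By Breiman (1965), $S(x)\sim\mathbb E[X^{1/\gamma}]\,\mathbb P(W>x)$. Potter's bounds then give $\mathbb P(V>x_0\mid X)\le cu(1+X)^b$.

For fixed $\lambda$, choose $s$ with $\bar G(s)=\lambda/\sqrt{nu}$. Then, by (21),

$$\eta(s)\le cu\,\bar G(s)\,\mathbb E\Big[\frac{(1+X)^b}{\bar G(X)};\ X\ge s\Big]+\frac1{n\bar G(s)}=\big(o(1)+\lambda^{-1}\big)\sqrt{u/n}.$$

Since $\lambda$ is arbitrary, Theorem 3(iii) applies. Moreover, (7) and (21) give

$$\sigma_n^2\le\frac c{nu^2}\,\mathbb E\big[1/\bar G(X);\ V>x_0\big]\le\frac c{nu}.$$

For such portfolios, $\widehat\gamma_u$ is thus asymptotically normal around $\gamma_u$ for every intermediate sequence, at the rate $\sqrt{nu}$ that would be available if every contract had already ended.
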